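# SUBADDITIVE DUALITY AND ENUMERATION IN RANDOM SET COVERING

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate how much of the optimal value of a random set covering program can be certified by a superposition of $N$ monotone subadditive functions, each convex or of at most $K$ arguments. The program has $p$ rows, $n$ columns and density $\rho\le 1/2$. We assume that $(\ln n)/\rho$ is at most a small power of $p$, and that the optimum is a small fraction of $n$. Write $K=p^{\theta}$ and $N=M^{\nu}$, where $M$ is essentially the cost of complete enumeration. With high probability, and up to any fixed error, the best certifiable fraction lies between $\min\{1,\theta+\nu\}$ and $\theta+2\nu$.

The upper bound extends to branch-and-cut with $K$ premises per cut, with a logarithmic factor on $\nu$ if general disjunctions are used for branching. For cuts from group relaxations the same two bounds hold, with $\theta=\ln n/\ln p$ and $N\ge n+2$.

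**Key Words**

1. Integer programming.
2. Subadditivity.
3. Group problem.
4. Length of cutting-plane proofs.

---

Our main results (Theorems 7 and 8) compare subadditive dual functions with explicit enumeration. Jeroslow [14] showed that the subadditive dual of an integer program has no gap, while its convex solutions recover only the linear programming bound. After the latter result he remarks that non-convex ways of closing the gap tend to involve enumeration, and that this could be made precise. We give the remark a quantitative form for random set covering.

A dual function is assembled from $N$ monotone subadditive functions. The convex ones may have any number of arguments. The others have at most $K$ arguments, but may be arbitrarily hard to evaluate. Under the assumptions (5) below, the bound so obtained is matched, up to a small fraction of the optimum, by an elementary scheme of $N^2$ steps: list all partial solutions of a fixed size, and for each of them solve a relaxation with $K$ rows. No complexity hypothesis is used.

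In particular, if $N=M^{o(1)}$, then functions of $p^\theta$ arguments ($\theta\le1$) certify the fraction $\theta$ of the optimum and no more, up to that error. Group relaxations, with all their facets and any number of rows, certify the fraction $\min\{1,\ln n/\ln p\}$.

Section 1 relates superpositions to branch-and-cut trees. Section 2 proves a counting theorem (Theorem 5). Section 3 contains the main results. It also gives covering programs of polynomial size, with an arbitrarily large constant ratio between the integer and linear optima, on which $2^{\Omega(n)}$ group cuts do not improve the linear programming bound at all (Corollary 9).

Exponential lower bounds on proofs of infeasibility are known for Chvátal–Gomory cuts [17], split cuts [4], arbitrary cuts with two premises [5], general branching [8], and recently Lovász–Schrijver cuts [18]. Our argument builds on the methods behind the lower bounds for monotone real circuits. Its new ingredient is Lemma 4, by which a step with $K$ premises costs $\sqrt K$ rather than $K$. This is what makes the coefficient of $\theta$ exact.

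## Section 1: Superpositions and Trees

We consider the program

$$
\text{(P)}\qquad \min \sum_{a=1}^n t_a \quad\text{subject to}\quad \sum_{a=1}^n m_at_a\ge d,\qquad t_a\ge0 \text{ and integer},
$$

with $m_a,d\in\mathbb R^p$. Except in Corollary 9, (P) is a *set covering program*: each $m_a$ is a zero-one vector, and $d$ is the vector of ones. Column $a$ *covers* row $j$ if its entry $m_{ja}$ is $1$.

A real-valued function on $\mathbb R^k$ is *admissible* if it is nondecreasing, subadditive, and zero at the origin. For this inequality format, the dual of [14] takes the form

$$
\text{(D)}\qquad \max F(d)\quad\text{subject to}\quad F(m_a)\le1 \text{ for all } a,\qquad F \text{ admissible}.
$$

A *superposition of length $N$* is the last member of a sequence $F_1,\dots,F_N$ of functions on $\mathbb R^p$, each of the form

$$
\varphi(G_1,\dots,G_k). \tag{1}
$$

Here $\varphi$ is admissible, and each $G_i$ is a co-ordinate function or an earlier member of the sequence. The superposition has *arity $K$* if $k\le K$ whenever $\varphi$ is not convex. We always take $K\ge2$. Superpositions are clearly admissible.

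With arity $p$, length one suffices to solve (D), since the value function of (P) may be used. With arity two, some finite length suffices [2], [3].

Our upper bounds hold in a more general setting. A *tree for the bound $\beta$* is a finite rooted binary tree with the following data.

1) At each node other than a leaf, a linear inequality is chosen. One child receives it as *branching inequality*, and the other receives its negation.

2) Each node carries a list of linear inequalities, its *cuts*. The inequalities *present* when a cut is made are the constraints of (P), the branching inequalities on the path from the root, and the earlier cuts on that path. Each cut has at most $K$ *premises* among those present, and every zero-one vector satisfying the premises satisfies the cut.

3) The list of each leaf contains the cut $\sum_a t_a\ge\beta$.

We call $K$ the *arity* of the tree. Its *size* is the number of nodes plus the number of cuts. It *branches on variables* if every inequality chosen in 1) has the form $t_a\ge1$. Coefficients are unrestricted. A feasible set covering program has a zero-one optimal solution, so $\beta$ cannot exceed its optimal value.

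A *group cut* is an inequality satisfied by all integer solutions of some linearly independent set of present inequalities. It has at most $n$ premises. The group relaxation of a simplex tableau keeps non-negativity only for the $n$ non-basic variables. Hence every facet of a corner polyhedron [9] is a group cut, as is every cut obtained from the tableau by a function of Gomory and Johnson [10], however many rows it uses.

Other familiar cuts also have few premises. A disjunctive cut [1] with $q$ convex terms needs at most $q(n+1)$, by Helly's theorem. A Lovász–Schrijver cut [16] needs at most $(n+1)^2$, by Carathéodory's theorem in the space of quadratic polynomials.

**Lemma 1:** If a superposition $F$ of arity $K$ and length $N$ is feasible in (D), there is a tree for the bound $F(d)$ with one node, arity $K$, and size at most $3nN$. This holds for arbitrary real $m_a$ and $d$.

**Proof:** Associate with each function $G$ the inequality $\sum_aG(m_a)t_a\ge G(d)$. For co-ordinate functions these are the rows of (P). We derive the inequalities of $F_1,\dots,F_N$ in turn.

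Consider (1), and put $G=(G_1,\dots,G_k)$. If a zero-one vector $t$ satisfies the inequalities of the $G_i$, then

$$
\varphi(G(d))\le\varphi\Big(\sum_aG(m_a)t_a\Big)\le\sum_a\varphi(G(m_a))t_a .
$$

So one cut suffices when $k\le K$.

If $\varphi$ is convex, we argue as in [14, Theorem 6]. Let $\lambda$ be a subgradient at $u=G(d)$. The subgradient inequalities at $0$ and $2u$, with $\varphi(2u)\le2\varphi(u)$, give $\varphi(u)=\lambda u$. Hence $\varphi(v)\ge\lambda v$ for all $v$, and monotonicity gives $\lambda\ge0$.

The required inequality is therefore a weakening of a non-negative combination of earlier ones. By Carathéodory's theorem, at most $n+1$ of these are needed. Adding them one at a time takes at most $n$ cuts with two premises each.

Finally, $\sum_at_a\ge F(d)$ is a weakening of the inequality of $F$. The size is at most $nN+2\le 3nN$. Q.E.D.

## Section 2: A Counting Theorem

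Divide the columns into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and fix an integer $w$ with $1\le w\le n/2$. Let $X$ and $Y$ be the families of $w$-element subsets of the two halves. We identify a pair $(x,y)\in X\times Y$ with the incidence vector of $x\cup y$, whose criterion value is $2w$.

Let $S(x)$ be the set of rows covered by no column of $x$, and define $S(y)$ likewise. For an inequality $c$, let $H(c)$ be the set of pairs which violate it. For row $j$ this set is

$$
Z_j=\{(x,y)\mid j\in S(x)\cap S(y)\}.
$$

A *staircase* is a set of the form $\{(x,y)\mid f(x)<g(y)\}$, with $f,g$ real functions. As $X$ and $Y$ are finite, we obtain the same sets if $<$ is replaced by $\le$, or if $f$ and $g$ take values in any linearly ordered set. Every $H(c)$ is a staircase. So is the intersection of a staircase with a product set $X_0\times Y_0$: make $f$ very large outside $X_0$, and $g$ very small outside $Y_0$.

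A *$K$-chain* is a sequence of staircases, each contained in the union of at most $K$ sets chosen from the $Z_j$ and the earlier members. It is *complete* if $X\times Y$ is a member.

**Lemma 2:** Suppose there is a tree of arity $K$ and size $N$ for a bound $\beta>2w$.

1) If it branches on variables, there is a complete $K$-chain of length at most $N$.

2) In any case, there is a complete $(K+1)$-chain of length at most $N^{\log_2(2\Lambda)}$, where $\Lambda=\lfloor\log_2|X|\rfloor+1$.

Both statements remain true if (P) has further constraints which no pair violates.

**Proof:** 1) The pairs satisfying the branching inequalities on the path to a node $z$ form a product set $B_z$. List the sets $H(c)\cap B_z$, for the cuts $c$ of each node $z$, working from the root downward. Each is contained in the union of at most $K$ earlier members or sets $Z_j$.

If $z$ is a leaf, $B_z$ has now been listed, since every pair violates $\sum_at_a\ge\beta$. List the remaining $B_z$ from the leaves upward. Each is the union of two earlier members, and the last is $X\times Y$.

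2) A *frame* is a pair of sets $(B,E)=(\{f<g\},\{f=g\})$, with $f$ defined on $X$ and $g$ on $Y$. If $H=\{f'<g'\}$ is a staircase, then so is $B\cup(E\cap H)$, as one sees by comparing $(f,f')$ with $(g,g')$ lexicographically. Call a set *held* if it lies in one $Z_j$ or in one member of the chain built so far. We prove the following by induction from the leaves.

*Let the subtree at $z$ have size $\sigma$ and $\ell$ leaves. Let $(B,E)$ be a frame such that $B$ is held, and $E\cap H(c)$ is held for each $c$ present on entering $z$. Then $B\cup E$ can be made a member by appending at most $\sigma\Lambda^{\log_2\ell}$ staircases.*

For each cut $c$ of $z$, append $B\cup(E\cap H(c))$. This set is contained in the union of at most $K+1$ held sets. If $z$ is a leaf, one of the sets appended is $B\cup E$.

Otherwise let $z_0,z_1$ be the children, where the subtree at $z_0$ has at most $\ell/2$ leaves. The pairs satisfying the branching inequality of $z_0$ form a staircase $U=\{f'<g'\}$. Put

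$$
k(x)=|\{x'\in X\mid f'(x')<f'(x)\}|,\qquad l(y)=|\{x'\in X\mid f'(x')<g'(y)\}| .
$$

Then $U=\{k<l\}$. Write these integers with $\Lambda$ binary digits $k_i,l_i$, the most significant first. For $1\le i\le\Lambda$, let $(B_i,E_i)$ be the frame obtained by comparing

$$
(f,k_1,\dots,k_{i-1},k_i)\quad\text{with}\quad(g,l_1,\dots,l_{i-1},l_i-1)
$$

lexicographically. Since $k_i\ge0\ge l_i-1$, the last co-ordinates contribute nothing to $B_i$. They agree exactly when $k_i=0$ and $l_i=1$. Therefore

$$
B_1=B,\qquad B_{i+1}=B_i\cup E_i,\qquad E_i\subseteq E\cap U,\qquad B_\Lambda\cup E_\Lambda=B\cup(E\cap U).
$$

No pair of $E_i$ violates the branching inequality of $z_0$. We may thus apply the induction hypothesis at $z_0$ to these $\Lambda$ frames in succession. After this $E\cap U$ is held, and we may apply it at $z_1$ to $(B,E)$. The count is as claimed, because $\Lambda\cdot\Lambda^{\log_2(\ell/2)}=\Lambda^{\log_2\ell}$.

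Statement 2) is the case of the root and the frame $(\emptyset,X\times Y)$. Q.E.D.

For $K=2$, chains are essentially the triangle-dags of [7]. The use of the sets $S(x),S(y)$ for constraints which involve both halves of the variables comes from [6], [13]. Binary search through the smaller subtree is the idea of Gläser and Pfetsch [8], adapted here to trees with cuts.

For the rest of this section, we assume that an integer $s\ge2$ and a number $\eta>0$ satisfy

$$
\frac{|\{x\in X\mid Q\subseteq S(x)\}|}{|X|}\le\eta^{|Q|},\qquad
\frac{|\{y\in Y\mid Q\subseteq S(y)\}|}{|Y|}\le\eta^{|Q|} \tag{2}
$$

for every set $Q$ of at most $s$ rows. We put

$$
W=s^2\sqrt{2K},\qquad \xi=W\eta . \tag{3}
$$

We shall delete points from $X$ and $Y$, and call the remaining points *live*. Fractions always refer to the original sets.

Let $H\subseteq X\times Y$. A *certificate* for a live $x$ is a subset of $S(x)$ which meets $S(y)$ for every live $y$ with $(x,y)\in H$. Certificates for live $y$ are defined symmetrically. We say that $H$ has *width at most $k$* if every live point of $X$ and of $Y$ has a certificate with at most $k$ elements. This property is inherited by subsets of $H$, and it survives further deletions. Each $Z_j$ has width at most one.

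Suppose that the staircase $H=\{f<g\}$ has width at most $k$. Fix a certificate $\Gamma(y)$ of at most $k$ rows for each live $y$, and order the live $y$ by decreasing $g(y)$. For a set of rows $Q$, let $y(Q)$ be the first live $y$ with $S(y)\cap Q=\emptyset$, if there is one.

The *trace* of a live $x$ is the sequence of rows produced by the following rule.

> Start with $Q=\emptyset$. As long as $y(Q)$ exists and $(x,y(Q))\in H$, append to $Q$ the least element of $\Gamma(y(Q))\cap S(x)$.

This intersection is non-empty because $\Gamma(y(Q))$ is a certificate. The new row is not in $Q$, because $\Gamma(y(Q))\subseteq S(y(Q))$. So the process stops.

The final $Q$ is a certificate for $x$. Indeed, if a live $y$ had $(x,y)\in H$ and $S(y)\cap Q=\emptyset$, then $g(y(Q))\ge g(y)>f(x)$, and the process would continue.

**Lemma 3:** Let a staircase have width at most $k$. The live $x$ whose traces have $s$ or more entries form a fraction at most $(k\eta)^s$ of $X$. Hence the width becomes at most $s$ after deleting at most this fraction of each of $X$ and $Y$.

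**Proof:** Each entry of a trace lies in a set of at most $k$ rows which is determined by the previous entries. So there are at most $k^s$ possibilities for the first $s$ entries. Each consists of $s$ distinct rows of $S(x)$, and (2) applies. The remaining $x$ have their traces as certificates. The same argument applies with $X$ and $Y$ exchanged. Q.E.D.

A union of $K$ sets of width at most $s$ obviously has width at most $Ks$. For staircases, much more is true.

**Lemma 4:** Let $H_1,\dots,H_K$ be staircases of width at most $s$. After deleting a fraction at most $2\xi^s$ of each of $X$ and $Y$, their union has width at most $W$.

**Proof:** By symmetry it suffices to treat $X$. Let $T_i(x)$ be the trace of $x$ in $H_i$. First delete every $x$ for which some $T_i(x)$ has $s$ or more entries. By Lemma 3 and $s\ge2$, this is a fraction at most $K(s\eta)^s\le\xi^s$.

For the remaining $x$, the union of the $K$ traces is a certificate for $H_1\cup\dots\cup H_K$. Call $x$ *heavy* if this union has more than $W$ elements. We show that the heavy points form a fraction at most $\xi^s$.

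Say that a remaining $x$ *fits* a tuple $(i_1,\dots,i_s)\in\{1,\dots,K\}^s$ if

$$
|T_{i_1}(x)\cup\dots\cup T_{i_s}(x)|\ge s .
$$

*A heavy $x$ fits at least $(W/2s)^s$ tuples.* Choose the indices one at a time. The traces already chosen contain fewer than $s^2\le W/2$ rows. More than $W/2$ further rows occur in the other traces, and each trace has fewer than $s$ entries. Thus at each stage at least $W/2s$ indices contribute a new row.

*A fixed tuple is fitted by a fraction at most $(s^3\eta)^s$ of $X$.* If $x$ fits it, write the traces $T_{i_1}(x),\dots,T_{i_s}(x)$ one after another. Let $j_1,\dots,j_s$ be the first $s$ distinct rows that appear. We claim that, given $Q_0=\{j_1,\dots,j_{h-1}\}$, there are at most $s^3$ possibilities for $j_h$.

Specify which of the $s$ traces contains the first appearance of $j_h$, and its position in that trace. There are at most $s^2$ choices. The preceding entries of that trace all belong to $Q_0$, and $Q_0\subseteq S(x)$. Each of them, being the least element of the corresponding set $\Gamma(y(Q))\cap S(x)$, is therefore also the least element of $\Gamma(y(Q))\cap Q_0$.

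These entries can thus be reconstructed in order from $Q_0$, without knowledge of $x$. They determine the certificate from which $j_h$ is taken, which leaves at most $s$ choices. This proves the claim.

There are consequently at most $s^{3s}$ possible sequences $j_1,\dots,j_s$. By (2), each arises for a fraction at most $\eta^s$ of $X$.

Counting the incidences between points and tuples in two ways, we find that the fraction of heavy points is at most

$$
K^s(s^3\eta)^s\Big(\frac{2s}{W}\Big)^s=\Big(\frac{2Ks^4\eta}{W}\Big)^s=\xi^s .
$$

Q.E.D.

**Theorem 5:** Under (2), the length $N$ of a complete $K$-chain satisfies

$$
6N>\big(s^2\eta\sqrt{2K}\big)^{-s}. \tag{4}
$$

**Proof:** Suppose that $6N\xi^s\le1$. Then $\xi<1$, and so $s\eta<1/4$.

Treat the members in order, keeping all those already treated at width at most $s$. The next member lies in the union of $K$ staircases of width at most $s$, some possibly empty. Lemma 4 makes its width at most $W$, and Lemma 3 then makes it at most $s$. The fraction deleted from each side is at most $3\xi^s$.

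At the end, at least half of $X$ and half of $Y$ are live, and $X\times Y$ has width at most $s$. The certificate of any live $x$ is then a set of at most $s$ rows which meets $S(y)$ for every live $y$. By (2), this gives $1/2\le s\eta$, a contradiction. Q.E.D.

The deletion scheme and Lemma 3 are the bottleneck method of Haken and Cook [11], in a form close to Sokolov's [19]. If Lemma 4 is replaced by the obvious bound $Ks$, one obtains (4) with $K$ in place of $\sqrt K$, as in Jukna's criterion for circuits with many-argument gates [15]. That already gives exponential bounds when $p$ is a large power of both $K$ and $n$. In Theorem 7, however, it would give $2\theta$ in place of $\theta$, and no information for $K\ge\sqrt p$.

## Section 3: Random Set Covering Programs

Let the entries $m_{ja}$ be independent, each equal to $1$ with probability $\rho$. Define

$$
L=-\ln(1-\rho),\qquad V=\frac{\ln p}{L},\qquad R=\frac nV,\qquad M=R^V .
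$$

The optimal value will be close to $V$. The number of sets of about $V$ columns is $M^{1+o(1)}$ as $R$ and $V$ grow, so $M$ measures complete enumeration.

Fix $0<\varepsilon<1$ and put $\delta=\varepsilon/12$. Throughout, $\gamma>0$ is sufficiently small in terms of $\varepsilon$ alone, and we assume

$$
p\ge2,\qquad 0<\rho\le\tfrac12,\qquad R\ge1/\gamma,\qquad (\ln n)/\rho\le p^{\gamma}. \tag{5}
$$

For large $n$, this allows constant $\rho$ with $p$ any fixed positive power of $n$. It also allows $R=1/\gamma$ with $p$ a large fixed power of $n$, in which case $M=2^{\Omega(n)}$.

We have $\rho\le L\le\min\{2\rho,\ln2\}$, and so $V\ge\log_2p\ge1$. From (5) it follows that $n\ge R\ge 3$ and $p^\gamma\ge2$. Hence $p$, $V$ and $R$ are all at least $1/\gamma$. Also $V\ln n\le p^\gamma\ln p$. For small $\gamma$ we therefore have

$$
3n\le M^{\delta},\qquad 2e^V\le M^\delta,\qquad 3V\le p^\delta,\qquad \delta V\ge4 . \tag{6}
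$$

Put $s=\lfloor(1-\delta)(\ln R)/L\rfloor$. Then

$$
2\le s\le p^\gamma,\qquad sL\ge(1-2\delta)\ln R . \tag{7}
$$

**Lemma 6:** Under (5), the following hold together with probability at least $1-p^{-\gamma}$.

1) For every set $Q$ of at most $s$ rows, the fraction of the columns in either half which cover no row of $Q$ is at most $e^{-(1-\delta)L|Q|}$.

2) The first $\lceil(1+\delta)V\rceil$ columns cover all rows.

3) Let $2\le K=p^\theta\le p$, and let $I$ be a set of at most $V$ columns which leaves at least $K$ rows uncovered. Then the first $K$ of these rows cannot be covered by $(\theta-\delta)V$ or fewer columns.

**Proof:** 1) Fix $Q$ with $q\ge1$ rows, and a half with $h\ge n/3$ columns. Put $u=qL$, $b=e^{-u}$ and $c=e^{-(1-\delta)u}$. The number of columns in question is binomial with parameters $h,b$. By the Chernoff–Hoeffding inequality [12], it exceeds $ch$ with probability at most $e^{-hD}$, where

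$$
D=c\ln\frac cb+(1-c)\ln\frac{1-c}{1-b}=\int_b^c\frac{c-z}{z(1-z)}\,dz\ge\frac{(c-b)^2}{2c(1-b)} .
$$

By concavity, $c-b=c(1-e^{-\delta u})\ge\delta c(1-b)$. Also $1-b\ge u/(1+u)$, $c\ge b$, and $u\le(1-\delta)\ln R$. Since $R$ is large,

$$
hD\ge\frac n3\cdot\frac{\delta^2e^{-u}u}{2(1+u)}\ge\frac{\delta^2R^\delta}{6(1+\ln R)}\,uV\ge2uV=2q\ln p .
$$

Summing over $Q$ and the two halves, 1) fails with probability at most $2\sum_{q\ge1}p^{-q}\le4/p$.

2) The probability of failure is at most $pe^{-(1+\delta)LV}=p^{-\delta}$.

3) Fix $K$, $I$, and a set $J$ of at most $(\theta-\delta)V$ columns. Condition on the columns of $I$. Each of the $K$ rows in question is then left uncovered by $J$, independently, with probability at least $e^{-L|J|}\ge p^\delta/K$. So $J$ covers them all with probability at most $\exp(-p^\delta)$.

There are at most $p(n+1)^{2V}\le p\exp(4p^\gamma\ln p)$ choices of $K,I,J$. Hence 3) fails with probability at most $1/p$.

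The total is at most $6p^{-\delta}\le p^{-\gamma}$. Q.E.D.

**Theorem 7:** For every $0<\varepsilon<1$ there is $\gamma>0$ such that, under (5), the following hold with probability at least $1-p^{-\gamma}$. They hold simultaneously for all integers $K=p^\theta\ge2$ and $N=M^\nu\ge1$.

1) The optimal value of (P) lies between $(1-\varepsilon)V$ and $(1+\varepsilon)V$.

2) Every superposition $F$ of arity $K$ and length $N$ which is feasible in (D) satisfies

$$
F(d)\le(\theta+2\nu+\varepsilon)V .
$$

The same estimate holds for the bound of every tree of arity $K$ and size $N$ which branches on variables. For arbitrary trees it holds with $\nu$ multiplied by $\log_2(4V\log_2n)$.

3) Some superposition $F$ of arity $K$ and length at most $N$ is feasible in (D) and satisfies

$$
F(d)\ge\big(\min\{1,\theta+\nu\}-\varepsilon\big)V .
$$

**Proof:** Assume the conclusions of Lemma 6.

1) Apply part 2) of that lemma, and part 3) with $I=\emptyset$ and $K=p$. The optimal value exceeds $(1-\delta)V$ and is at most $(1+\delta)V+1$.

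2) Let $1\le w\le V$. If a set contains a fraction $c$ of the columns of a half, it contains a fraction at most $c^w$ of the $w$-element subsets of that half. So Lemma 6 gives (2) with $\eta=e^{-(1-\delta)Lw}$.

Suppose that there is a complete $(K+1)$-chain of length at most $M^{\nu'}$. Taking logarithms in Theorem 5, we obtain

$$
(1-\delta)\,2w<\frac{\ln\big(2(K+1)s^4\big)}{L}+\frac{2\ln(6M^{\nu'})}{sL}.
$$

By (7) and $p^\gamma\ge2$, the first term on the right is at most $(\theta+6\gamma)V\le(\theta+\delta)V$. By (7) and $R\ge6$, the second is at most $2(1+\nu'V)/(1-2\delta)$. Hence

$$
(1-3\delta)\,2w\le(\theta+2\nu'+\delta)V+2 .
$$

Using $w\le V$ and $\delta V\ge4$, we conclude that

$$
2w+2\le(\theta+2\nu'+8\delta)V . \tag{8}
$$

Now take a tree for a bound $\beta$. We may assume $\beta>2$, and 1) gives $\beta\le2V$. Choose $w$ with $2w<\beta\le2w+2$, and apply Lemma 2 and (8).

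For branching on variables we may take $\nu'=\nu$. For arbitrary trees, $|X|\le n^V$ gives $\Lambda\le2V\log_2n$, and we may take $\nu'=\nu\log_2(4V\log_2n)$. For a superposition, Lemma 1 and (6) allow $\nu'=\nu+\delta$. In each case (8) gives the assertion.

3) We may assume $K\le p$. Put

$$
r=\max\big\{0,\lfloor(\min\{\nu,1-\theta\}-2\delta)V\rfloor\big\},\qquad k=\max\big\{1,\lfloor(\theta-\delta)V\rfloor\big\}.
$$

Then

$$
\big(\min\{1,\theta+\nu\}-4\delta\big)V\le r+k\le(1-\delta)V . \tag{9}
$$

For each set $I$ of $r$ columns, let $Q_I$ consist of the first $K$ rows which $I$ leaves uncovered, or of all such rows if there are fewer.

*At least $k$ columns are needed to cover $Q_I$.* Suppose that $J$ covers it and $|J|<k$. If $Q_I$ contains all the rows left by $I$, then $I\cup J$ is a cover of fewer than $(1-\delta)V$ columns, contrary to the proof of 1). Otherwise $|Q_I|=K$. Then $J\ne\emptyset$, so $k\ge2$ and $|J|\le(\theta-\delta)V$, contrary to Lemma 6.

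Let $F_I$ be the value function of these rows:

$$
F_I(v)=\min\Big\{\sum_at_a\ \Big|\ \sum_am_{ja}t_a\ge v_j \text{ for } j\in Q_I,\quad t\ge0\text{ and integer}\Big\}.
$$

It is finite, since every row is covered by some column. It is an admissible function of at most $K$ co-ordinates. For $|I|<r$, define recursively

$$
F_I=\Big\lceil\frac1{n-|I|-1}\sum_{b\notin I}F_{I\cup\{b\}}\Big\rceil . \tag{10}
$$

By downward induction on $|I|$,

$$
F_I(m_a)=0\ \ (a\in I),\qquad F_I(m_a)\le1\ \ (a\notin I),\qquad F_I(d)\ge k+r-|I| .
$$

Indeed, for $a\notin I$ the term $b=a$ in (10) vanishes at $m_a$, and the other $n-|I|-1$ terms are at most one. At $d$, the quantity being rounded is strictly greater than the positive integer $k+r-|I|-1$.

Thus $F_\emptyset$ is feasible in (D), and by (9) it has the required value. If $r=0$, its length is one. Otherwise each use of (10) takes two steps, a linear function and a rounding. Since

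$$
\sum_{i\le r}\binom ni\le R^r(1+1/R)^n\le R^re^V, \tag{11}
$$

the length is at most $2e^VR^r\le M^{\delta}M^{\nu-2\delta}\le N$. Q.E.D.

Estimates such as 1) are classical for random covering [20], and (10) is an ordinary Chvátal derivation. The point of 3) is that this plain enumeration, with $N^2$ steps, comes within $2\varepsilon V$ of every superposition of the same arity and length $N$.

We turn to the group relaxation. It can impose at most $n$ inequalities, and the constraints $t\ge0$ already number $n$. One might therefore expect it to be far weaker than an arbitrary inference from $n$ premises. On the present programs the two obey the same estimates.

**Theorem 8:** Assume (5), with $\gamma$ as in Theorem 7, and put $\theta_0=\ln n/\ln p$. With probability at least $1-p^{-\gamma}$, the following hold for all integers $N=M^\nu\ge n+2$.

1) A tree of size $N$ which branches on variables, and uses only group cuts, gives a bound of at most $(\theta_0+2\nu+\varepsilon)V$. For arbitrary branching, $\nu$ is to be multiplied by $\log_2(4V\log_2n)$.

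2) Some tree of size at most $N$, with one node and only group cuts, gives a bound of at least $(\min\{1,\theta_0+\nu\}-\varepsilon)V$.

**Proof:** Again assume the conclusions of Lemma 6. Part 1) is Theorem 7 with $K=n$.

For 2), recall that a linear consequence of a consistent system of inequalities is a consequence of a linearly independent subsystem. It is therefore a group cut. If its coefficients are integers, it remains a group cut when its right-hand side is rounded up.

Take $K=p^\theta=\min\{p,\lfloor R/2\rfloor\}$. By (6), $\theta\ge\min\{1,\theta_0\}-\delta$. Define $r$, $k$ and $Q_I$ as in the last proof. We shall derive the inequalities

$$
\sum_{a\notin I}t_a\ge k+r-|I|,\qquad |I|\le r. \tag{12}
$$

Let $|I|=r$. Since $kK\le n/2\le n-r$, we can assign to the rows $j\in Q_I$ disjoint blocks of $k$ columns outside $I$. For each $a$ in the block of $j$, add the linear consequence

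$$
t_a+\frac1{3n}\Big(\sum_bm_{jb}t_b-1\Big)\ge0 . \tag{13}
$$

Consider these inequalities, together with $t_a\ge0$ for the columns in no block. There are $n$ of them. Their matrix is strictly diagonally dominant, so they are linearly independent.

Suppose that an integer vector $t$ satisfies them and has $\sum_{a\notin I}t_a\le k-1$. Let $u$ be the least non-negative integer such that $t_a\ge-u$ for all $a$. The rows of $Q_I$ involve no column of $I$, so $\sum_bm_{jb}t_b\le k+nu$ for $j\in Q_I$. If $u\ge1$, then (13), applied to a column with $t_a=-u$, gives

$$
u\le\frac{k+nu}{3n}\le\frac{2u}3,
$$

which is impossible. Hence $t\ge0$.

Now at most $k-1$ variables outside $I$ are non-zero. Each block therefore contains a column with $t_a=0$, and (13) shows that the row of that block is covered. So $k-1$ columns cover $Q_I$, a contradiction. Thus (12) is a group cut when $|I|=r$.

For $|I|<r$, add the inequalities (12) of the sets $I\cup\{b\}$, divide by $n-|I|-1$, and round, as in (10). This yields (12) for $I$ as one group cut.

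For $I=\emptyset$ we obtain the bound $r+k$, which suffices by (9). If $r=0$, the size is at most $n+2$. Otherwise, by (11) and (6), it is at most $3ne^VR^r\le N$. Q.E.D.

The bases in this proof belong to the system enlarged by the redundant rows (13). They need not be optimal bases of the linear relaxation.

Our last result shows that the conclusion of [14, Theorem 6], that one obtains only the linear programming bound, can persist far beyond convex functions.

**Corollary 9:** For every integer $C\ge1$ there is $c>0$ with the following property. For all large $n$ there is a program (P) with a zero-one matrix, a positive integer right-hand side, and a number of rows polynomial in $n$, such that:

1) Its optimal value is at least $C$ times the value $\beta_0>0$ of its linear relaxation.

2) No feasible superposition of arity $n^C$ and length at most $2^{cn}$ has $F(d)>\beta_0$.

3) No tree of arity $n^C$ gives a bound above $\beta_0$, if it branches on variables and has size at most $2^{cn}$, or if it branches arbitrarily and has size at most $2^{cn/\log_2n}$. In particular, this holds for trees of group cuts.

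**Proof:** Take $\varepsilon=1/(8C)$, the corresponding $\gamma$, and $p=n^\kappa$ for a fixed integer $\kappa\ge\max\{C/\varepsilon,1/\gamma\}$. Choose $\rho$ so that $V=\gamma n$. For large $n$ we have $\rho\le1/2$ and $(\ln n)/\rho\le2\gamma n/\kappa\le p^\gamma$, so (5) holds.

Fix a matrix satisfying Lemma 6. Put $w=\lceil2\varepsilon V\rceil$, and append the constraint $\sum_at_a\ge2w$.

By part 1) of Lemma 6, each original row is covered by at least $Ln/4$ columns. So the vector with all $t_a=4/(Ln)$ satisfies these rows. Its value is $4V/\ln p$, which is below $2w$ for large $n$. Hence $\beta_0=2w$. The integer optimum is at least $(1-\varepsilon)V\ge2Cw$ for large $n$. This proves 1).

No pair in $X\times Y$ violates the appended constraint. Here $M=(1/\gamma)^{\gamma n}$ and $\Lambda\le n$. If $c$ is small enough, Lemmas 1 and 2 therefore turn any counterexample to 2) or 3) into a complete $(n^C+1)$-chain of length at most $M^\varepsilon$. Since $\theta\le\varepsilon$, (8) gives $2w+2\le4\varepsilon V$, contrary to the choice of $w$. Q.E.D.

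Two limitations should be stated. First, cuts are written in the original variables, so reformulations with new variables are not covered.

Second, we have not determined the coefficient of $\nu$, which lies between one and two. Chains alone cannot settle this. If no pair covers all rows, each set $\{x\}\times Y$ can be built from the $Z_j$ in $p$ steps. There is then a complete $2$-chain of length at most $(p+1)|X|$, and $|X|$ is roughly the square root of the number of sets of $2w$ columns. To lower the coefficient, one must use more about linear inequalities than the fact that they define staircases.
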